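# On Convergence of Average-Reward Q-Learning in General Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous Q-learning based on relative value iteration (RVI) in finite average-reward Markov decision processes (MDPs). Wan, Yu, and Sutton (2024) proved that in weakly communicating MDPs its iterates approach a set of solutions of the optimality equation. We strengthen this theorem in three ways. First, with their algorithm and algorithmic conditions unchanged, we show that in *every* finite MDP the greedy policies are eventually optimal and the state-dependent optimal reward rate can be recovered from the iterates. Second, under the same conditions, the iterates converge to a *single point* if and only if the optimal reward rate is constant. The almost-sure rate is $n^{-1/2+o(1)}$ for suitable step sizes. Third, in weakly communicating MDPs we remove the visitation counts from the step sizes, provided the reward-rate estimate is monotone and adapts slowly enough. This covers Differential Q-learning with $\epsilon$-greedy exploration and a global step size.

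## 1. Introduction

The subject of this paper is model-free reinforcement learning for maximizing the long-run reward per time step in a finite MDP. A basic method for this problem is RVI Q-learning, due to Abounadi, Bertsekas, and Borkar (2001). It performs undiscounted Q-learning updates after subtracting from each reward a scalar $f(Q_n)$ computed from the current values. The family includes the Differential Q-learning algorithm of Wan, Naik, and Sutton (2021).

Wan, Yu, and Sutton (2024, Theorem 3.2), cited below as WYS, analyzed this family in weakly communicating MDPs. They showed that almost surely $Q_n$ approaches a compact connected set of solutions of the optimality equation, $f(Q_n)$ tends to the optimal reward rate, and the greedy policies are eventually optimal. Their step sizes are indexed by visitation counts, or *local clocks*. They proposed removing these counts, and revising the algorithm to handle general MDPs, as directions for future work.

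Subsequent work has addressed parts of these questions. Yu, Wan, and Sutton (2024, 2025) used shadowing to obtain convergence to one point in weakly communicating models. They require step sizes $1/(An)$ or $1/(An\log n)$ with $A$ large relative to a Lipschitz constant, and in the first case a polynomial convergence rate for the update frequencies. Kar, Chandak, Singh, and Bhatnagar (2026) obtained an $O(1/n)$ mean-square residual bound for the synchronous algorithm in weakly communicating MDPs. For general MDPs, Yu and Heidt (2026) designed different algorithms, which decompose the state space using a known transition graph. Without local clocks, Blaser, Wang, and Zhang (2026) proved convergence of differential TD learning, the linear policy-evaluation case, when its parameter $\eta$ is small. Antrobius and Zhang (2026) showed that the associated ODE can be unstable for other values of $\eta$.

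Our first contribution is to show that general MDPs require no revision of the algorithm (Theorem 3.1). When the optimal reward rate depends on the state, the iterates diverge, but they do so in a direction that reveals this rate, and their greedy policies become optimal. No knowledge of the transition graph is needed.

Our second contribution is convergence to a single point under the original conditions of WYS, in all MDPs with a constant optimal reward rate (Theorem 3.2). No larger class of MDPs is possible. The result covers step sizes $c/n$ for every $c>0$, as well as $(\log n)/n$, which Yu, Wan, and Sutton (2025) note is beyond their shadowing analysis. It also gives an almost-sure rate for the iterates themselves.

Our third contribution is a convergence theorem for the control problem without local clocks (Theorem 3.3 and Corollary 3.1). There, step sizes of order $n^{-a}$ give convergence to the solution set for $a>1/2$ and to a point for $a>2/3$. The threshold $2/3$ is sharp (Example 6.1).

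All three results rest on a contraction estimate for asynchronous Bellman iterations that is uniform over update schedules (Lemma 4.2). It replaces the Borkar–Meyn stability criterion, which cannot hold when the iterates or the solution set are unbounded. Its synchronous antecedents are the geometric convergence theorem of Schweitzer and Federgruen (1979) and the block contraction of Kar et al. (2026), who also compare noisy and noiseless iterations block by block. Qualitative results on partially asynchronous nonexpansive iterations go back to Tseng, Bertsekas, and Tsitsiklis (1990). We also use the comparison of two ODEs from Abounadi et al. (2001), and the classical analysis of value iteration along invariant half-lines (Schweitzer and Federgruen, 1977; Kohlberg, 1980).

Section 2 gives background, and Section 3 states the assumptions and results. Section 4 studies the iterations without noise, and Section 5 proves the convergence theorems. Section 6 gives the sharpness example, and Section 7 concludes.

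## 2. Background

### 2.1 Average-Reward MDPs

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $p^a_{ss'}$, and rewards with means $r_{sa}$ and finite variances. Let $r(\pi,s)$ be the long-run average reward of a policy $\pi$ from state $s$, and let $r_*(s)=\sup_\pi r(\pi,s)$. A policy is *optimal* if it attains $r_*(s)$ at every state. The MDP is *weakly communicating* if it has one closed communicating class and all other states are transient under all policies. In that case $r_*$ is constant.

Put $\mathcal I=\mathcal S\times\mathcal A$ and $d=|\mathcal I|$. Throughout, $\|\cdot\|$ is the max-norm, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise. With $r=(r_{sa})$, define
$$g(q)(s,a)=\sum_{s'}p^a_{ss'}\max_{a'}q(s',a'),\qquad Tq=r+g(q).$$
A deterministic policy $\pi$ is *greedy* for $q$ if $\pi(s)$ maximizes $q(s,\cdot)$ for each $s$.

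### 2.2 Optimality Equations

Let
$$\chi(s,a)=\sum_{s'}p^a_{ss'}r_*(s'),\qquad \mathcal A_*(s)=\operatorname{argmax}_a\chi(s,a).$$
The multichain optimality equations (Puterman, 1994, Section 9.1) state that $r_*(s)=\max_a\chi(s,a)$ and that some $v$ satisfies
$$r_*(s)+v(s)=\max_{a\in\mathcal A_*(s)}\Big\{r_{sa}+\sum_{s'}p^a_{ss'}v(s')\Big\},\qquad s\in\mathcal S.$$
Consequently the operator
$$(\hat Tq)(s,a)=r_{sa}-\chi(s,a)+\sum_{s'}p^a_{ss'}\max_{a'\in\mathcal A_*(s')}q(s',a')$$
has the fixed point $q(s,a)=r_{sa}-\chi(s,a)+\sum_{s'}p^a_{ss'}v(s')$.

If $r_*$ is constant, then $\chi=r_*\mathbf 1$ and $\hat Tq=Tq-r_*\mathbf 1$. In that case we write
$$\mathcal Q_\infty=\{q:\ Tq=q+r_*\mathbf 1,\ f(q)=r_*\},$$
where $f$ is the function used by the algorithm below.

In a weakly communicating MDP, the fixed points of $g$ are exactly the multiples of $\mathbf 1$ (WYS, Lemma 5.1).

## 3. Convergence of RVI Q-Learning

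### 3.1 Algorithmic Framework

Starting from any $Q_0$, the algorithm computes, for $i\in\mathcal I$,
$$Q_{n+1}(i)=Q_n(i)+\gamma_n(i)\Big(R^i_{n+1}-f(Q_n)+\max_{a'}Q_n(S^i_{n+1},a')-Q_n(i)\Big).\tag{3.1}$$
The step size $\gamma_n(i)\ge0$ is measurable with respect to the history $\mathcal F_n$, and it is zero if $i$ is not updated. For an updated pair $i$, the conditional law of $(S^i_{n+1},R^i_{n+1})$ given $\mathcal F_n$ is that of a transition from $i$. Set
$$\Gamma_n=\operatorname{diag}(\gamma_n(i))_{i\in\mathcal I},\qquad t_n=\frac1d\sum_{m<n}\sum_i\gamma_m(i).$$

We list the conditions first and comment on them afterwards.

**Assumption 3.1 (conditions on $f$).**

(i) $f$ is Lipschitz continuous with constant $L$.

(ii) For some $u>0$, $f(q+c\mathbf 1)=f(q)+uc$ for all $q$ and all $c\in\mathbb R$.

(iii) The function $\hat f=f-f(0)$ satisfies $\hat f(cq)=c\hat f(q)$ for $c\ge0$.

**Assumption 3.2 (local clocks).** The step sizes are $\gamma_n(i)=\alpha_{\nu_n(i)}1\{i\in Y_n\}$, where $\emptyset\ne Y_n\subset\mathcal I$ and $\nu_n(i)=\sum_{m\le n}1\{i\in Y_m\}$. Moreover:

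(i) The deterministic sequence $\alpha_n>0$ is eventually nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

(ii) Let $\Lambda(n)=\sum_{k\le n}\alpha_k$. For each $x\in(0,1)$, $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$ and $\Lambda(\lfloor xn\rfloor)/\Lambda(n)\to1$.

(iii) For some $\Delta>0$, $\liminf_n\nu_n(i)/n\ge\Delta$ a.s. for all $i$.

(iv) For $x>0$, let $N(n,x)=\min\{m>n:\sum_{k=n}^m\alpha_k\ge x\}$ and $\sigma_i(n,x)=\sum_{k=\nu_n(i)}^{\nu_{N(n,x)}(i)}\alpha_k$. Then $\lim_n\sigma_i(n,x)/\sigma_j(n,x)$ exists a.s. for all $i,j$.

**Assumption 3.3 (balanced step sizes).** Almost surely, $t_n\to\infty$, $\sum_nt_n^2\|\Gamma_n\|^2<\infty$, and for all $\tau>0$ and $i\in\mathcal I$,
$$\lim_{n\to\infty}\ \sup_{m\ge n:\ t_m-t_n\le\tau}\ \Big|\sum_{l=n}^{m-1}\gamma_l(i)-(t_m-t_n)\Big|=0.\tag{3.2}$$

For $K\ge1$, call a block of consecutive iterations a *$K$-round* if, over that block,
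$$\|\Gamma_n\|\le\tfrac12,\qquad \sum_n\gamma_n(i)\ge1\ \text{ for all }i,\qquad \sum_n\|\Gamma_n\|\le K.$$

**Assumption 3.4 (comparable step sizes, with constant $K$).** Let $m_0=0$, and let $m_{l+1}$ be the first $m$ with $\sum_{n=m_l}^{m-1}\gamma_n(i)\ge1$ for all $i$. Almost surely, all $m_l$ are finite, $\sum_n\|\Gamma_n\|^2<\infty$, and $[m_l,m_{l+1})$ is a $K$-round for all large $l$.

Assumptions 3.1 and 3.2 are the algorithmic hypotheses of WYS. Assumption 3.3 isolates what we need from the second of them. Assumption 3.4 lets components move at different and time-varying speeds.

**Lemma 3.1.** Assumption 3.2 implies Assumption 3.3. It also implies that $\sum_n n^{2\beta}t_n^2\|\Gamma_n\|^2<\infty$ a.s. for every $\beta<1/2$.

The balancing effect of local clocks is due to Borkar (1998). We prove the form stated here in Section 5.1.

### 3.2 Main Results

Let $\bar r=\hat f(\chi)/u$. This equals $r_*$ when $r_*$ is constant.

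**Theorem 3.1 (general MDPs).** In any finite MDP, under Assumptions 3.1 and 3.3, the following hold almost surely.

(i) $TQ_n-Q_n\to\chi$, $\ f(Q_n)\to\bar r$, and $Q_n/t_n\to\chi-\bar r\mathbf 1$. In particular,
$$f(Q_n)+\frac1{t_n}\max_aQ_n(s,a)\to r_*(s)\qquad\text{for every }s.$$

(ii) For all large $n$, every policy greedy for $Q_n$ is optimal.

**Theorem 3.2 (convergence to a point).** Let Assumptions 3.1 and 3.3 hold.

(i) If $r_*$ is constant, then $Q_n$ converges a.s. to a single, path-dependent point $Q_\infty\in\mathcal Q_\infty$. Otherwise $\|Q_n\|\to\infty$ a.s.

(ii) Suppose $r_*$ is constant. There is $\lambda>0$, depending only on the MDP and $f$, with the following property. If Assumption 3.2 holds with $\alpha_n\ge c/n$ for all large $n$, then a.s.
$$\|Q_n-Q_\infty\|=o(n^{-\beta})\qquad\text{for all }0<\beta<\min\{1/2,\lambda c\}.$$

For $\alpha_n=(\log n)/n$, part (ii) gives every exponent below $1/2$ without knowledge of $\lambda$. The exponent cannot exceed $1/2$ in general, since with one state and one action the algorithm is estimating a mean.

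**Theorem 3.3 (convergence without local clocks).** Let the MDP be weakly communicating and let $K\ge1$. There is $u_0>0$, depending only on the MDP and $K$, with the following property. Suppose $f$ is nondecreasing in each component and satisfies Assumption 3.1(ii) with $u\le u_0$, and Assumption 3.4 holds with constant $K$. Then:

(i) Almost surely, $\{Q_n\}$ is bounded, its distance to $\mathcal Q_\infty$ tends to zero, $f(Q_n)\to r_*$, and the greedy policies are eventually all optimal.

(ii) If also $\sum_nt_n^{1+\delta}\|\Gamma_n\|^2<\infty$ a.s. for some $\delta>0$, then $Q_n$ converges a.s. to a point of $\mathcal Q_\infty$. This condition holds if $\|\Gamma_n\|=O(n^{-a})$ with $a>2/3$.

Part (ii) of Theorem 3.1 follows quickly from part (i), so we prove it now. The remaining proofs are in Section 5.

**Proof of Theorem 3.1(ii).** Since $Q_n/t_n\to\chi-\bar r\mathbf 1$, for large $n$ every greedy $\pi$ has $\pi(s)\in\mathcal A_*(s)$ for all $s$. Let $P$ be its transition matrix on $\mathcal S$, let $r_\pi$ be its reward vector, and put $v(s)=Q_n(s,\pi(s))$. Then $Pr_*=r_*$ and
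$$\|r_\pi+Pv-v-r_*\|\le\|TQ_n-Q_n-\chi\|.$$
Applying the Cesàro limit of the powers of $P$ gives $\|r(\pi,\cdot)-r_*\|\le\|TQ_n-Q_n-\chi\|$. The right side tends to zero, and there are only finitely many deterministic policies. ∎

We next specialize Theorem 3.3 to Differential Q-learning along one trajectory with a global step size:
$$\delta_n=R_{n+1}-\bar R_n+\max_aQ_n(S_{n+1},a)-Q_n(S_n,A_n),$$
$$Q_{n+1}(S_n,A_n)=Q_n(S_n,A_n)+\alpha_n\delta_n,\qquad \bar R_{n+1}=\bar R_n+\eta\alpha_n\delta_n.$$

**Corollary 3.1.** Let the MDP be communicating, and let the behavior policy choose each action with conditional probability at least $\epsilon>0$ given the past. Let $\alpha_n$ be deterministic and nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. There is $\eta_0>0$, depending only on the MDP and $\epsilon$, such that for $0<\eta\le\eta_0$ the conclusions of Theorem 3.3(i) hold, with $f(Q_n)=\bar R_n$. If also $\alpha_n=O(n^{-a})$ with $a>2/3$, then $Q_n$ converges a.s. to a point.

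**Proof.** As observed by Wan et al. (2021), $\bar R_n=f(Q_n)$ for $f(q)=\bar R_0+\eta\sum_i(q(i)-Q_0(i))$. This function is nondecreasing and has $u=\eta d$. It remains to check Assumption 3.4.

Let $H=|\mathcal S|$, and let $X_j$ be the indicator of a visit to a given pair $i$ during $(jH,(j+1)H]$. Then $E[X_j\mid\mathcal F_{jH}]\ge\kappa$ for some $\kappa>0$ depending only on the MDP and $\epsilon$. The martingale $\sum_j\alpha_{(j+1)H}(X_j-E[X_j\mid\mathcal F_{jH}])$ converges. Since $\alpha_n$ is nonincreasing, a.s.
$$\sum_{l=n}^m\gamma_l(i)\ge\frac\kappa H\sum_{l=n}^m\alpha_l-o(1)\qquad\text{as }n\to\infty,\text{ uniformly in }m\ge n.$$
So Assumption 3.4 holds with $K=H/\kappa+1$. ∎

## 4. Properties of the Noiseless Iterations

### 4.1 Contraction Toward the Fixed-Point Set

By a *Bellman operator* we mean a map
$$(Fq)(s,a)=c(s,a)+\sum_{s'}p^a_{ss'}\max_{a'\in\mathcal A'(s')}q(s',a'),$$
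where $c\in\mathbb R^d$ and the sets $\mathcal A'(s)\subset\mathcal A$ are nonempty. Examples are $g$, $T$, and $\hat T$.

A selection $\pi(s)\in\mathcal A'(s)$ defines a stochastic matrix on $\mathcal I$ by $(P_\pi q)(s,a)=\sum_{s'}p^a_{ss'}q(s',\pi(s'))$. We have $Fq\ge c+P_\pi q$, with equality when $\pi$ attains the maxima at $q$.

If $F$ has fixed points, let $D_F(q)$ be the distance from $q$ to them. Then $D_F$ is unchanged by adding multiples of $\mathbf 1$, and $\|Fq-q\|\le2D_F(q)$.

For step sizes in $[0,1]$, consider
$$y_{n+1}=y_n+\Gamma_n(Fy_n-y_n).\tag{4.1}$$
Each step is a monotone map that commutes with adding multiples of $\mathbf 1$, and is therefore nonexpansive. So $D_F(y_n)$ is nonincreasing. Also, adding terms $\Gamma_ne_n$ to the steps changes the final iterate by at most $\sum_n\|\Gamma_n\|\|e_n\|$.

Over a $K$-round we have $\prod_n(1-\gamma_n(i))\le e^{-1}<1/2$. This gives the following fact, which we also use with the inequalities reversed.

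**(R)** Let $\delta\ge0$. If a scalar sequence starts a round at or below $a$ and satisfies $x_{n+1}\le(1-\gamma_n(i))x_n+\gamma_n(i)(a-\delta)$ during it, then it ends the round at or below $a-\delta/2$.

The next lemma is a special case of Robinson's (1981) error bound for polyhedral maps.

**Lemma 4.1.** If $F$ has a fixed point, there are $\kappa,\epsilon_0>0$ such that $D_F(q)\le\kappa\|Fq-q\|$ whenever $\|Fq-q\|\le\epsilon_0$.

**Proof.** The finitely many polyhedra $G_\pi=\{q:\pi\text{ attains the maxima at }q\}$ cover $\mathbb R^d$. On $G_\pi$ the map $q\mapsto Fq-q$ is affine, so its image is a closed polyhedron. If this image omits $0$, then $\|Fq-q\|$ is bounded away from zero on $G_\pi$.

Otherwise the linear system $q\in G_\pi$, $c+P_\pi q=q$ is feasible, and its solutions are fixed points. By Hoffman's (1952) theorem, the distance to the solution set of a feasible linear system is at most a constant times the constraint violation. For $q\in G_\pi$ that violation is $\|Fq-q\|$. ∎

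**Lemma 4.2.** Let $F$ be a Bellman operator with a fixed point, and let $K\ge1$. There is an integer $J$ such that, for every $y_0$, the iterate $y$ of (4.1) after any $J$ consecutive $K$-rounds satisfies
$$D_F(y)\le D_F(y_0)-\tfrac12\min\{D_F(y_0),1\}.\tag{4.2}$$

**Proof.** Let $\bar q$ be a fixed point nearest to $y_0$, and put $D=\|y_0-\bar q\|$ and $v_n=y_n-\bar q$. Then $\|v_n\|\le D$. Assume first that $0<D\le1$.

Let $\mathcal C$ be a recurrent class of some $P_\pi$, with stationary distribution $\mu$. From $\bar q\ge c+P_\pi\bar q$ we get $\mu^\top c\le0$. Call $\mathcal C$ *critical* if equality holds for some such $\pi$. In that case $\bar q=c+P_\pi\bar q$ on $\mathcal C$. By finiteness, there is $\sigma>0$ such that $\mu^\top c>-\sigma$ implies $\mu^\top c=0$.

Let $H$ bound the expected time for any chain $P_\pi$ to reach its recurrent states. Fix $\epsilon>0$ with
$$2\epsilon<\sigma,\qquad(3+4H)\epsilon\le\min\{\epsilon_0,1/(2\kappa)\}.$$

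*Step 1: Oscillation within a critical class raises its minimum.* On a critical class $\mathcal C$ with matrix $P_\pi$,
$$v_{n+1}\ge(I-\Gamma_n)v_n+\Gamma_nP_\pi v_n.$$
So $\ell_n=\min_{\mathcal C}v_n$ is nondecreasing.

Fix $n$. For $m\ge n$, the vector $v_m-\ell_n\mathbf 1$ is nonnegative on $\mathcal C$ and obeys the same inequality. Since $1-\gamma\ge e^{-2\gamma}$ on $[0,1/2]$, each of its components retains at least a fraction $\zeta=e^{-2K(d+1)}$ of its value over any part of $d+1$ consecutive rounds.

If component $j$ is at least $a$ throughout a round and $P_\pi(i,j)>0$, then by (R) component $i$ ends that round at least at $p_{\min}a/2$. Here $p_{\min}$ is the least positive transition probability. Every $i\in\mathcal C$ has a path of fewer than $d$ edges to a maximizer of $v_n$ on $\mathcal C$. Hence, with $\theta=\zeta(\zeta p_{\min}/2)^d$,
$$\ell_m-\ell_n\ge\theta\big(\max\nolimits_{\mathcal C}v_n-\ell_n\big)\tag{4.3}$$
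once $d$ complete rounds lie between $n$ and $m$.

*Step 2: The critical components are nearly constant on a long stretch.* Put
$$J_1=\lceil2d/\epsilon\rceil,\qquad J_2=\lceil2^{d+1}(1+1/\theta)/\epsilon\rceil,\qquad J=J_2(J_1+d).$$
Divide the $J$ rounds into $J_2$ stretches of $J_1+d$ rounds. There are at most $2^d$ critical classes, and each of their minima rises by at most $2D$ in total. So on some stretch every one of these minima rises by at most $2^{d+1}D/J_2$.

By (4.3), over the first $J_1$ rounds of that stretch, each component in a critical class varies by at most $(1+1/\theta)2^{d+1}D/J_2\le\epsilon D$. We now consider only these $J_1$ rounds.

*Step 3: Approximate sub- and supersolutions.* For $0\le j\le J_1$, let $\bar y^j$ and $\underline y^j$ be the componentwise maximum and minimum of the iterates from the end of round $j$ to the end of round $J_1$. The end of round $0$ means the start of the stretch.

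These boxes are nested, and the sum of their side lengths is at most $2dD$. So for some $j<J_1$,
$$\|\bar y^j-\bar y^{j+1}\|\le\epsilon D,\qquad\|\underline y^j-\underline y^{j+1}\|\le\epsilon D.$$
Write $\bar y=\bar y^j$ and $\underline y=\underline y^j$.

Suppose $\delta=\bar y(i)-(F\bar y)(i)>0$. From the end of round $j$ on we have $Fy_n\le F\bar y$. By (R), $y_n(i)\le\bar y(i)-\delta/2$ at the end of round $j+1$, and this bound persists through round $J_1$. Hence $\delta\le2\epsilon D$. Together with the symmetric argument, this gives
$$F\bar y\ge\bar y-2\epsilon D\mathbf 1,\qquad F\underline y\le\underline y+2\epsilon D\mathbf 1.\tag{4.4}$$

*Step 4: The box is small.* Choose $\pi$ with $F\bar y=c+P_\pi\bar y$. For each recurrent class of $P_\pi$,
$$\mu^\top c=\mu^\top(F\bar y-\bar y)\ge-2\epsilon>-\sigma,$$
so the class is critical. By Step 2, $w=\bar y-\underline y$ is at most $\epsilon D$ on the recurrent states of $P_\pi$. By (4.4),
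$$w\le F\bar y-F\underline y+4\epsilon D\mathbf 1\le P_\pi w+4\epsilon D\mathbf 1.$$
Running the chain until it reaches a recurrent state gives $\|w\|\le(1+4H)\epsilon D$.

By (4.4) and monotonicity, any iterate $y_n$ in the box satisfies $\|Fy_n-y_n\|\le(3+4H)\epsilon D$. Lemma 4.1 gives $D_F(y_n)\le D/2$. This proves (4.2) for $D\le1$.

*Step 5: The case $D>1$.* Run the same steps from $y_0'=\bar q+(y_0-\bar q)/D$. The resulting iterate $y'$ has $D_F(y')\le1/2$ and $\|y-y'\|\le D-1$. So $D_F(y)\le D-1/2$. ∎

Since $g$ is positively homogeneous, scaling shows that for $F=g$ the bound (4.2) improves to $D_g(y)\le D_g(y_0)/2$ for all $y_0$.

Let $\phi^F_t$ be the flow of $\dot y=Fy-y$. It is the limit as $m\to\infty$ of (4.1) with $\Gamma_n=I/m$, for which $m$ steps form a $1$-round. So $\phi_t^F$ is nonexpansive and commutes with adding multiples of $\mathbf 1$. If $F$ has a fixed point, the flow satisfies (4.2) for all $t\ge J$, and the improved bound when $F=g$.

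### 4.2 The Effect of the Function $f$

Let $h(q)=Tq-q-f(q)\mathbf 1$, and let $\Phi_t$ be the flow of $\dot x=h(x)$. Define
$$W(q)=D_g(q)+|f(q)|,$$
and, when $r_*$ is constant,
$$V(q)=8D_{\hat T}(q)+|f(q)-r_*|/u.$$
Both functions are Lipschitz continuous. For a constant $C$ we have $\|h\|\le C(1+W)$ and $\|h\|\le CV$. The zero set of $V$ is $\mathcal Q_\infty$.

**Lemma 4.3.** Under Assumption 3.1, $\Phi_tq-\phi^T_tq$ is a multiple of $\mathbf 1$. Moreover, for all sufficiently large $\tau$:

(i) $W(\Phi_\tau q)\le W(q)/4+C$ for all $q$, where $C$ is a constant.

(ii) If $r_*$ is constant and $D_{\hat T}(q)\le1$, then $V(\Phi_\tau q)\le V(q)/4$.

**Proof.** The function $\Phi_tq+\big(\int_0^tf(\Phi_sq)\,ds\big)\mathbf 1$ solves $\dot y=Ty-y$, so it equals $\phi^T_tq$. Fix a scalar $b$ and put $\rho(t)=f(\Phi_tq)-b$. Assumption 3.1(ii) gives
$$\rho(t)=f(\phi^T_tq-tb\mathbf 1)-b-u\int_0^t\rho(s)\,ds.\tag{4.5}$$
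Since $f$ is Lipschitz, we may differentiate almost everywhere and obtain
$$|\rho(t)|\le e^{-ut}|\rho(0)|+L\int_0^te^{-u(t-s)}\|T\phi^T_sq-\phi^T_sq-b\mathbf 1\|\,ds.\tag{4.6}$$

For (i), note that $\|\phi^T_sq-\phi^g_sq\|\le s\|r\|$. The improved bound for $g$, applied on successive intervals of length $J$, yields
$$D_g(\Phi_sq)=D_g(\phi^T_sq)\le2^{1-s/J}D_g(q)+3J\|r\|.$$
Now use (4.6) with $b=0$ and $\|Ty-y\|\le2D_g(y)+\|r\|$.

For (ii), we have $\phi^T_sq=\phi^{\hat T}_sq+sr_*\mathbf 1$. So (4.2) gives $D_{\hat T}(\Phi_sq)\le2^{1-s/J}D_{\hat T}(q)$. Now use (4.6) with $b=r_*$. ∎

With unbalanced step sizes, the term $f(q)\Gamma_n\mathbf 1$ is no longer a multiple of $\mathbf 1$, even on average. The next lemma handles this case when $u$ is small.

**Lemma 4.4.** Let the MDP be weakly communicating and let $K\ge1$. There are an integer $J$ and $u_0>0$, depending only on the MDP and $K$, with the following property. If $f$ is nondecreasing and satisfies Assumption 3.1(ii) with $u\le u_0$, then:

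(i) $\|q\|\le C(1+V(q))$ for all $q$, where $C$ is a constant.

(ii) After any $J$ consecutive $K$-rounds of $x_{n+1}=x_n+\Gamma_nh(x_n)$, the iterate $x$ satisfies $V(x)\le(1-u)V(x_0)$.

**Proof.** The hypotheses make $f$ Lipschitz with constant $u$. Hence $V$ is Lipschitz with constant $9$.

*Step 1: A global contraction for $\hat T$.* Compare (4.1) for $\hat T$ with (4.1) for $g$, over a fixed number of rounds large enough for Lemma 4.2 to apply to both. This gives a constant $R$ such that the iteration for $\hat T$ satisfies
$$D_g(y)\le D_g(y_0)/2+R/2.$$
In particular $D_g\le R$ at the fixed points of $\hat T$. Since $D_g$ is the distance to $\mathbb R\mathbf 1$, it follows that $|D_{\hat T}-D_g|\le R$ everywhere. Part (i) now follows from $\|q\|\le2D_g(q)+|f(q)-f(0)|/u$.

We also get $D_{\hat T}(y)\le D_{\hat T}(y_0)/2+2R$. This is at most $\frac34D_{\hat T}(y_0)$ if $D_{\hat T}(y_0)\ge8R$. Otherwise (4.2) contracts $D_{\hat T}$ by the factor $1-1/(2+16R)$. Repeating, we obtain $J_0$ such that any $J_0$ consecutive $K$-rounds halve $D_{\hat T}$ from every starting point.

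Let $J$ be a multiple of $J_0$ with $J\ge32J_0K+4$, and put $u_0=1/(36J^2K^2)$.

*Step 2: Freezing the reward-rate estimate.* Let $\bar q$ be a fixed point of $\hat T$ nearest to $x_0$. Put $D=\|x_0-\bar q\|$, $\rho_n=f(x_n)-r_*$, and $\rho=\rho_0$. Let $\rho^*$ be the maximum of $|\rho_n|$ over the $J$ rounds.

We have $\|x_n-x_0\|\le2D+JK\rho^*$, so $|\rho_n-\rho|\le u(2D+JK\rho^*)$. Since $uJK\le1/2$, this gives $\rho^*\le2|\rho|+4uD$, and then
$$|\rho_n-\rho|\le u(4D+2JK|\rho|).$$
Let $\tilde x$ be the final iterate of $\tilde x_{n+1}=\tilde x_n+\Gamma_n(\hat T\tilde x_n-\tilde x_n-\rho\mathbf 1)$, started at $x_0$. Then
$$|V(x)-V(\tilde x)|\le9JKu(4D+2JK|\rho|)\le D+|\rho|.\tag{4.7}$$

*Step 3: The frozen iteration.* Applying Step 1 to successive groups of $J_0$ rounds gives
$$D_{\hat T}(\tilde x)\le D/2+2J_0K|\rho|.$$
Suppose $\rho\ge0$. The other case is symmetric. A bound $\tilde x_n\le\bar q+a\mathbf 1$ is preserved by each step, and by (R) it improves by $\rho/2$ in each round. Therefore
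$$-(2D+JK\rho)\mathbf 1\le\tilde x-x_0\le(2D-J\rho/2)\mathbf 1.$$
Monotonicity of $f$ gives $|f(\tilde x)-r_*|\le(1-uJ/2)|\rho|+2uD$. Hence
$$V(\tilde x)\le V(x_0)-2D-(J/2-16J_0K)|\rho|\le V(x_0)-2(D+|\rho|).$$
Combining this with (4.7) and $D+|\rho|\ge uV(x_0)$ proves (ii). ∎

## 5. Convergence Proofs (Theorems 3.1, 3.2, 3.3)

In pathwise arguments, $C$ denotes a finite constant that may depend on the sample path and may change from line to line.

### 5.1 Preliminaries on Step Sizes and Noise

**Proof of Lemma 3.1.** For large $n$ we have $\Delta n/2\le\nu_n(i)\le n+1$. By Assumption 3.2(i, ii),
$$\alpha_{n+1}\le\|\Gamma_n\|\le C\alpha_n,\qquad\Lambda(\nu_n(i))/\Lambda(n)\to1.\tag{5.1}$$
Since $\Lambda(2n)/\Lambda(n)\to1$, we have $\Lambda(n)=n^{o(1)}$. Also $\alpha_n\le2\Lambda(n)/n$ for large $n$. Thus $t_n\to\infty$, $t_n\le n^{o(1)}$, and $\|\Gamma_n\|\le n^{-1+o(1)}$. This proves the summability claims.

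Fix $x>0$. We have $\Lambda(N(n,x))-\Lambda(n)\to x$. By (5.1), $\sigma_i(n,x)$ is bounded in $n$. Along the sequence $0,\ N(0,x),\ N(N(0,x),x),\dots$, the terms $\sigma_i(\cdot,x)$ telescope up to errors tending to zero. So by (5.1) their Cesàro means tend to $x$ for every $i$. The limits in Assumption 3.2(iv) must therefore equal $1$.

Consequently $G(n)=\Lambda(\nu_n(i))-\Lambda(\nu_n(j))$ satisfies $G(N(n,x))-G(n)\to0$.

If $m\ge n$, $t_m-t_n\le\tau$, and $n$ is large, then $\Lambda(m)-\Lambda(n)\le d\tau$ by (5.1). So $m$ is passed after a bounded number of applications of $N(\cdot,x)$ to $n$. Bounding the last, incomplete interval by (5.1) gives $|G(m)-G(n)|\le o(1)+Cx$, with $C$ independent of $x$.

Let $x\to0$ along a sequence. Since $G(m)-G(n)=\sum_{l=n+1}^m(\gamma_l(i)-\gamma_l(j))$, averaging over $j$ gives (3.2). ∎

Write (3.1) as $Q_{n+1}=Q_n+\Gamma_n(h(Q_n)+M_{n+1})$, with $M_{n+1}(i)=0$ if $i$ is not updated. Put $B_n=1+\max_{m\le n}\|Q_m\|$. Given $\mathcal F_n$, the vector $M_{n+1}/B_n$ has mean zero and a second moment bounded by a deterministic constant.

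Let $0=n_0\le n_1\le\cdots$ be finite stopping times tending to infinity, such that $\sum_{n=n_k}^{n_{k+1}-1}\|\Gamma_n\|$ is a.s. bounded in $k$. Call $[n_k,n_{k+1}]$ the $k$th *window*, and set
$$z_k=Q_{n_k},\qquad b_k=B_{n_k},\qquad\xi_k=\max_{n_k\le n\le n_{k+1}}\Big\|\sum_{m=n_k}^{n-1}\Gamma_mM_{m+1}/B_m\Big\|.$$

**Lemma 5.1.** Let $\omega_n>0$ be adapted and nondecreasing, with $\sum_n\omega_n^2\|\Gamma_n\|^2<\infty$ a.s. Then $\sum_k\omega_{n_k}^2\xi_k^2<\infty$ a.s.

**Proof.** Fix $a>0$. Let $\xi_k'$ be defined like $\xi_k$, but keeping only the terms for which $\sum_{l\le m}\omega_l^2\|\Gamma_l\|^2\le a$. This event and $\omega_{n_k}1\{n_k\le m<n_{k+1}\}$ are $\mathcal F_m$-measurable, and the latter is at most $\omega_m$.

Apply Doob's $L^2$ inequality in each window and sum over $k$. This bounds $E\sum_k\omega_{n_k}^2(\xi_k')^2$ by a deterministic multiple of $a$. On almost every path, no term is removed once the integer $a$ is large enough. ∎

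**Lemma 5.2.** In window $k$, let $x_{n+1}=x_n+\Gamma_nh(x_n)$ with $x_{n_k}=z_k$. Then throughout the window
$$\|Q_n-x_n\|\le C\xi_kb_{k+1},\qquad\|Q_n-z_k\|\le C\big(\|h(z_k)\|+\xi_kb_{k+1}\big).\tag{5.2}$$
In particular,
$$b_{k+1}\le b_k+C\big(\|h(z_k)\|+\xi_kb_{k+1}\big).\tag{5.3}$$

**Proof.** Since $B_m$ is nondecreasing, summation by parts gives $\|\sum_{m=n_k}^{n-1}\Gamma_mM_{m+1}\|\le2\xi_kb_{k+1}$. The function $h$ is Lipschitz, so the claims follow from the discrete Gronwall inequality applied to $Q_n-x_n$ and to $x_n-z_k$. ∎

**Lemma 5.3.** Let $r_*$ be constant and put $V_k=V(z_k)$. Suppose that on a sample path $\sum_k\xi_k<\infty$, and that for some $\vartheta\in(0,1)$ and all large $k$,
$$V_{k+1}\le\vartheta V_k+C\xi_kb_{k+1}.\tag{5.4}$$
Then $\{b_k\}$ is bounded and $Q_n$ converges to some $Q_\infty\in\mathcal Q_\infty$. For $n$ in window $k$,
$$\|Q_n-Q_\infty\|\le C\sum_{j\ge k}(V_j+\xi_j).\tag{5.5}$$

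**Proof.** By (5.3), $b_{k+1}\le b_k+C_1(V_k+\xi_kb_{k+1})$ for some $C_1$. With (5.4), the sequence $U_k=b_k+C_1V_k/(1-\vartheta)$ satisfies $U_{k+1}\le U_k+C\xi_kU_{k+1}$ for large $k$. It is bounded because $\sum\xi_k<\infty$.

Summing (5.4) now gives $\sum V_k<\infty$. By (5.2), $Q_n$ is Cauchy and (5.5) holds. The limit satisfies $V(Q_\infty)=0$. ∎

### 5.2 General MDPs (Theorem 3.1(i))

Fix $\tau\ge1$ large enough for Lemma 4.3 and for (4.2) to hold for $\phi^{\hat T}_\tau$. Let $n_k=\min\{n:t_n\ge k\tau\}$. Then $t_{n_k}-k\tau\to0$. Lemma 5.1 with $\omega_n=1+t_n$ gives $\sum k^2\xi_k^2<\infty$. Hence
$$k\xi_k\to0,\qquad\sum_k\xi_k<\infty.\tag{5.6}$$

*Step 1: The tracking error is proportional to the residual.* On $[0,\tau+1]$, the function $s\mapsto h(\Phi_sz_k)$ has norm and Lipschitz constant at most $C\|h(z_k)\|$. Put $\bar x_n=\Phi_{t_n-k\tau}z_k$ for $n$ in window $k$. Since $\|\Gamma_n\|\to0$,
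$$\bar x_n=z_k+\sum_{m=n_k}^{n-1}(t_{m+1}-t_m)h(\bar x_m)+o(1)\|h(z_k)\|.$$
By (3.2) and summation by parts, replacing $t_{m+1}-t_m$ with $\Gamma_m$ costs another $o(1)\|h(z_k)\|$. Gronwall's inequality and Lemma 5.2 then give
$$\|Q_n-\Phi_{t_n-k\tau}z_k\|\le e_k,\qquad\|z_{k+1}-\Phi_\tau z_k\|\le e_k,\tag{5.7}$$
where $e_k=o(1)\|h(z_k)\|+C\xi_kb_{k+1}$.

*Step 2: The residual is bounded.* Put $W_k=W(z_k)$ and $W^*_k=1+\max_{j\le k}W_j$. By (5.3) and the summability of $\xi_k$, we have $b_{k+1}\le CkW_k^*$. By Lemma 4.3(i), (5.6), and (5.7),
$$W_{k+1}\le W_k/4+C+o(1)W_k^*.$$
So $W_k$ is bounded. It follows that $b_k=O(k)$ and $e_k\to0$, and by (5.2) that $f(Q_n)$ is bounded.

*Step 3: Reduction to $\hat T$.* Choose $\delta_0>0$ with $\chi(s,a)\le r_*(s)-\delta_0$ for all $a\notin\mathcal A_*(s)$. If $2\|w\|<t\delta_0$, then every maximizer of $(w+t\chi)(s,\cdot)$ lies in $\mathcal A_*(s)$. Hence
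$$T(w+t\chi)=\hat Tw+(t+1)\chi.\tag{5.8}$$
Let $\bar q$ be a fixed point of $\hat T$. Then $\|\phi^{\hat T}_sw\|\le\|w\|+2\|\bar q\|$. By (5.8) and uniqueness of ODE solutions,
$$\phi^T_s(w+t\chi)=\phi^{\hat T}_sw+(t+s)\chi\quad\text{for all }s\ge0,\quad\text{if }2\|w\|+4\|\bar q\|<t\delta_0.\tag{5.9}$$

By Lemma 4.3 and (5.7), we can choose scalars $c_k$ recursively so that $y_k=z_k+c_k\mathbf 1$ satisfies $\|y_{k+1}-\phi^T_\tau y_k\|\le e_k$. Put $w_k=y_k-k\tau\chi$. Applying (5.9) to $w=\bar q$ and using nonexpansiveness gives, for large $k$,
$$\|w_{k+1}-\bar q\|\le\|w_k-\bar q\|+e_k.$$
Thus $w_k=o(k)$. So (5.9) also applies to $w=w_k$ and $t=k\tau$ for large $k$, and (4.2) yields
$$D_{\hat T}(w_{k+1})\le D_{\hat T}(w_k)-\tfrac12\min\{D_{\hat T}(w_k),1\}+e_k.$$
Since $e_k\to0$, this forces $D_{\hat T}(w_k)\to0$.

By (5.7) and (5.9), we can now write
$$Q_n=\tilde w_n+t_n\chi-\tilde c_n\mathbf 1,\qquad\tilde w_n=o(t_n),\qquad D_{\hat T}(\tilde w_n)\to0.$$
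By (5.8), $TQ_n-Q_n=\chi+\hat T\tilde w_n-\tilde w_n\to\chi$.

*Step 4: The limits of $Q_n/t_n$ and $f(Q_n)$.* By Assumption 3.1,
$$\hat f(Q_n)/t_n=\hat f(\chi+o(1))-u\tilde c_n/t_n.$$
The left side tends to zero, so $\tilde c_n/t_n\to\bar r$ and $Q_n/t_n\to\chi-\bar r\mathbf 1$.

By (5.9) and $D_{\hat T}(w_k)\to0$, uniformly for $s\in[0,\tau+1]$,
$$\phi^T_sz_k-s\bar r\mathbf 1=z_k+s(\chi-\bar r\mathbf 1)+o(1)=\Big(1+\frac s{k\tau}\Big)z_k+o(1).$$
By Assumption 3.1(iii) and the boundedness of $f(z_k)$, the value of $f$ at this vector is $f(z_k)+o(1)$.

Apply (4.5) with $q=z_k$ and $b=\bar r$. It gives $\rho(s)=\rho(0)-u\int_0^s\rho+o(1)$, and hence
$$f(\Phi_sz_k)-\bar r=e^{-us}\big(f(z_k)-\bar r\big)+o(1).$$
With (5.7), this shows first that $f(z_k)\to\bar r$ and then that $f(Q_n)\to\bar r$. ∎

### 5.3 Constant Optimal Reward Rate (Theorem 3.2)

If $r_*$ is not constant, then $\chi-\bar r\mathbf 1\ne0$, so $\|Q_n\|\to\infty$ by Theorem 3.1(i).

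If $r_*$ is constant, then $D_{\hat T}(z_k)=D_{\hat T}(w_k)\to0$. Lemma 4.3(ii), (5.7), and $\|h\|\le CV$ give (5.4) with $\vartheta=1/2$. Part (i) follows from (5.6) and Lemma 5.3.

For (ii), put $\lambda=(\log2)/\tau$. By Lemma 3.1, we may apply Lemma 5.1 with $\omega_n=(1+n)^\beta(1+t_n)$. The Cauchy–Schwarz inequality then gives $\sum_kn_k^\beta\xi_k<\infty$.

Since $\alpha_n\ge c/n$ and $\Delta n/2\le\nu_n(i)\le n+1$ for large $n$, we have $t_m-t_n\ge c\log(m/n)-C$ for $m\ge n$. So for large $j\le k$,
$$n_k/n_j\le Ce^{(k-j)\tau/c}.$$
Let $\varrho=e^{\beta\tau/c}/2$, which is less than $1$ because $\beta<\lambda c$. Iterating (5.4) from a fixed large index $k_0$, with $b_k$ bounded, yields
$$n_k^\beta V_k\le C\varrho^k+C\sum_{j=k_0}^{k-1}\varrho^{k-j}n_j^\beta\xi_j.$$
Thus $\sum_kn_k^\beta(V_k+\xi_k)<\infty$. By (5.5), $\|Q_n-Q_\infty\|=o(n_k^{-\beta})$ in window $k$. Since $n_{k+1}/n_k$ is bounded, this proves (ii). ∎

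### 5.4 Comparable Step Sizes (Theorem 3.3)

Take $J$ and $u_0$ from Lemma 4.4, and let $n_k=m_{kJ}$. By Lemmas 4.4(ii) and 5.2, inequality (5.4) holds with $\vartheta=1-u$. Lemma 5.1 with $\omega_n=1$ gives $\xi_k\to0$.

By Lemma 4.4(i) and (5.2),
$$b_{k+1}\le\max\{b_k,\ C(1+V_k)+C\xi_kb_{k+1}\}.$$
Hence $b_{k+1}\le CV_k^*$, where $V_k^*=1+\max_{j\le k}V_j$. Then (5.4) reads
$$V_{k+1}\le(1-u)V_k+o(1)V_k^*.$$
This shows that $V_k$ is bounded, and then that $V_k\to0$. By (5.2), $\{Q_n\}$ is bounded and $V(Q_n)\to0$. In particular $TQ_n-Q_n\to r_*\mathbf 1$. Since $\mathcal A_*(s)=\mathcal A$, the proof of Theorem 3.1(ii) gives the optimality of the greedy policies. This proves (i).

For (ii), apply Lemma 5.1 with $\omega_n=(1+t_n)^{(1+\delta)/2}$. Since $t_{n_k}\ge k$, we get $\sum k^{1+\delta}\xi_k^2<\infty$, and hence $\sum\xi_k<\infty$. Lemma 5.3 gives convergence to a point.

Finally, suppose $\|\Gamma_n\|=O(n^{-a})$, where we may assume $2/3<a<1$. Then $t_n^{1+\delta}\|\Gamma_n\|^2=O(n^{1-3a+\delta(1-a)})$, which is summable for small $\delta$. ∎

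## 6. Additional Analysis: Sharpness of the Exponent $2/3$

The condition $a>2/3$ also appears as a sufficient condition in Bravo and Cominetti's (2024) analysis of synchronous nonexpansive iterations with bounded noise variance. We show that it cannot be relaxed in Theorem 3.3(ii), however small $u$ is.

**Example 6.1.** There are two states and two actions. The action *stay* keeps the state and pays $\pm1$ with equal probability, independently across states and times. The action *switch* changes the state and pays $-8$. Let
$$f(q)=\eta\big(q(1,\text{stay})+q(2,\text{stay})\big),\qquad0<\eta\le1/2.$$
Start with stay values $0$ and switch values $-8$.

Let $\alpha_n=(n+n_*)^{-a}$, with $1/2<a\le2/3$ and $n_*$ large. At each iteration one stay pair gets step size $2\alpha_n$, and the other three pairs get $\alpha_n$. Assumption 3.4 holds with $K=3$. We claim that the doubled pair can be chosen so that $Q_n$ fails to converge with positive probability.

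As long as *stay* is greedy at both states, the stay values obey
$$x_{n+1}(s)=x_n(s)+\gamma_n(s,\text{stay})\,(R^s_{n+1}-\eta X_n),\qquad X_n=x_n(1)+x_n(2).$$
Consider this recursion for all $n$, and let $Z_n=x_n(1)-x_n(2)$. Let $\varsigma_n=1$ until $Z_n\ge1$, then $\varsigma_n=-1$ until $Z_n\le-1$, and so on. Double the step at state 1 if $\varsigma_nX_n\le0$, and at state 2 otherwise. The conditional drifts of $X_n$ and $Z_n$ are then $-3\eta\alpha_nX_n$ and $\varsigma_n\eta\alpha_n|X_n|$.

*The recursion agrees with the algorithm with positive probability.* The martingale parts of $X_n$ and $Z_n$ converge. For large $n_*$, Doob's inequality shows that with positive probability both stay in $[-1,1]$ forever.

On this event, summation by parts gives $|X_n|\le2$. Also $|Z_n|\le4$, because the drift of $Z_n$ points inward when $|Z_n|\ge1$. So $|x_n(s)|\le3$ and $|\eta X_n|\le1$. By induction the switch values stay at or below $-8+1+3=-4$, and *stay* remains greedy.

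*The recursion does not converge.* We show that $\sum\alpha_n|X_n|=\infty$ a.s. By induction $|X_n|\le1/\eta$, so $|X_{n+1}-X_n|\le6\alpha_n$.

Let $\psi_n(x)=\sqrt{x^2+\alpha_n}$. This function is convex and $1$-Lipschitz, with $\psi_n''\ge50^{-3/2}\alpha_n^{-1/2}$ on $|x|\le7\sqrt{\alpha_n}$. The conditional variance of $X_{n+1}$ is $5\alpha_n^2$. So for some constant $c_0>0$, Taylor's formula gives
$$\begin{aligned}E[\psi_n(X_{n+1})\mid\mathcal F_n]-\psi_n(X_n)&\ge c_0\alpha_n^{3/2}1\{|X_n|\le\sqrt{\alpha_n}\}-3\eta\alpha_n|X_n|\\&\ge c_0\alpha_n^{3/2}-(c_0+3\eta)\alpha_n|X_n|.\end{aligned}$$

The partial sums of the left side are a.s. bounded. Indeed, $\psi_n(X_n)$ is bounded, $|\psi_{n+1}-\psi_n|\le\sqrt{\alpha_n}-\sqrt{\alpha_{n+1}}$, and the associated martingale has increments $O(\alpha_n)$. Since $\sum\alpha_n^{3/2}=\infty$, we get $\sum\alpha_n|X_n|=\infty$.

Hence $\varsigma_n$ changes sign infinitely often, and $Z_n$ crosses $[-1,1]$ infinitely often. ∎

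## 7. Conclusions and Discussion

Under the algorithmic conditions of WYS, RVI Q-learning finds optimal policies in every finite MDP, and its iterates converge to a point exactly when the optimal reward rate is constant. In weakly communicating MDPs, local clocks can be dropped if $f$ is monotone and $u$ is small.

Several limitations remain. In a non-communicating MDP, updating every state-action pair generally requires a simulator or restarts. The constants $\lambda$ and $u_0$ depend on the MDP, and our estimates of them are crude, although the example of Antrobius and Zhang (2026) indicates that some restriction on $u$ is needed. We give no rate when $r_*$ depends on the state. We have also not treated the options algorithms of WYS, or the semi-Markov models and more general functions $f$ of Yu, Wan, and Sutton (2025).

## References

- Abounadi, J., Bertsekas, D., and Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.* 40.
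- Antrobius, D., and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
- Blaser, E., Wang, J., and Zhang, S. (2026). Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. arXiv:2602.16629.
- Borkar, V. S. (1998). Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36. Erratum, 38 (2000).
- Bravo, M., and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.* 62. arXiv:2208.04193.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.
- Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5.
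- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* 14.
- Schweitzer, P. J., and Federgruen, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* 2.
- Schweitzer, P. J., and Federgruen, A. (1979). Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.* 11.
- Tseng, P., Bertsekas, D. P., and Tsitsiklis, J. N. (1990). Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.* 28.
- Wan, Y., Naik, A., and Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. *ICML*. arXiv:2006.16318.
- Wan, Y., Yu, H., and Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.
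- Yu, H., and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.
- Yu, H., Wan, Y., and Sutton, R. S. (2024). Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.
- Yu, H., Wan, Y., and Sutton, R. S. (2025). Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218.
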